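# The Blindfolded Lock Picker: Collision Bounds for Generic Arms with Contact Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a robot arm must collide to reach a goal among arbitrary unknown obstacles, when a collision reveals the exact stopping configuration but not where the arm was touched. The arm has $d$ revolute joints, its body is a union of $n$ balls, and some path on a given roadmap has known clearance $\varepsilon$. We analyze optimistic planning with Collision Hypothesis Sets, in which each path is tried at several small offsets from the roadmap. For almost every arm, and at fixed reach and ball radii, the expected number of collisions is $O(dn/\varepsilon)$ if the first three links cannot touch the obstacles, and $O(dn/\varepsilon+d^2/\varepsilon^3)$ in general. No prior is needed, and neither bound depends on the size of the roadmap. For arms with a suitably exposed ball, the rate $1/\varepsilon$ cannot be improved even by a sensor that reports a contact point. Some assumption on the arm is necessary: for a planar chain on a turret, obstacles can form a combination lock that costs every policy $\Omega(\varepsilon^{-(d-2)/2})$ collisions.

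## 1 Introduction

We consider an arm that reaches into a space it cannot see and learns about obstacles only by running into them. Saund, Choudhury, Srinivasa and Berenson [1] modeled this task as the Blindfolded Traveler's Problem (BTP). They observed that one obstacle blocks many roadmap edges, so that one collision should rule out many motions. Their Collision Hypothesis Set (CHS) belief [1, 2] records, for each collision, the workspace points that could have caused it.

Whether this helps in the worst case is unclear. The workspace has three dimensions, but the arm does not observe workspace points. If any of $n$ body parts may be to blame, moving a single one of them yields a configuration that the collision does not rule out. A planner might therefore have to search all $d$ dimensions of configuration space. This leads to our question:

> Is the number of collisions governed by the dimension of the workspace or by the number of joints?

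The answer depends on the arm. Two body parts can be confused persistently only if some hypersurface in configuration space looks like an obstacle boundary to both. Our main observation is that *beyond the third link, almost every arm has no such hypersurface*, however the obstacles are shaped. Repeating a failed motion at slightly different offsets then shrinks the CHS to a small neighborhood of the true contact point. A lock picker relies on a similar fact: the pins of an imperfect lock bind one at a time.

This paper contributes:

- A Lie bracket condition on the arm, which we call being *lock-free*. (Section 3)
- The Tapping policy, a small modification of optimistic planning with CHSs. (Section 4)
- Collision bounds for lock-free arms whose exponent does not depend on $d$, and a proof that almost every arm is lock-free. (Section 5.1)
- A weaker bound for arms without long runs of parallel or concurrent axes, when their initial links carry no balls. (Section 5.2)
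- Lower bounds showing that the rate $1/\varepsilon$ is optimal, and that special arms need an exponent linear in $d$. (Section 5.3)

The results are theoretical, and all proofs are in the appendix.

## 2 Related Work

Our policy combines optimistic replanning [3] with the CHS belief [2]. The analysis in [1] bounds the cost of optimism by the number of infeasible paths shorter than the best feasible one, which can grow with the roadmap. Guarantees for the Bayesian Canadian Traveler's Problem [4] depend on a prior over worlds. Recent systems combine contact localization with planning [5]. We know of no collision bound for these methods that exploits the dimension of the workspace.

Worst-case tactile navigation was studied by Lumelsky and Stepanov [6]. The closest result to ours is due to Brown Kramer and Sabalka [7]. They navigate a ball among arbitrary obstacles in dimension $k$ with travel $O(\ell^k/\varepsilon^{k-1})$, where $\ell$ is the optimal length. Applied in configuration space, such exploration has an exponent that grows with $d$. So do the sample bounds of Tubul et al. [8] for learned collision detection. Our lower bounds borrow from [7] the idea of overlapping corridors at spacing $\sqrt\varepsilon$.

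Recovering a contact from joint torques is a classical problem [9]. Pang, Umenberger and Tedrake [10] showed that distinct contacts often give nearly identical torques, and proposed small motions to reject false candidates. We use the same idea without torque measurements, and prove when it succeeds against arbitrary obstacles.

Three further ideas come from elsewhere. Finite differences at a random point turn membership queries into separating hyperplanes [11]. A convex surface in $\mathbb R^3$ is approximated to accuracy $\varepsilon$ with $O(1/\varepsilon)$ facets [12]. Sufficiently regular surfaces are rarely tangent to a non-integrable distribution; see [13] and its references.

## 3 Problem Statement

### 3.1 Contact-based Planning with Clearance

The arm is a serial chain with $d\ge4$ revolute joints. At configuration $q$ it occupies a union $\mathcal R(q)$ of $n$ closed balls. Ball $j$ is fixed to link $a_j$ and has center $c_j(q)$, Jacobian $J_j(q)$ and radius $r_j\in[r,D]$. The number $D$ also bounds the distance from any center to the origin and to any joint axis. Hence a change $w$ in the joint angles moves each center by at most $D\|w\|_1$. Balls on links 1–3 form the *shoulder*, and the others are *distal*.

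The obstacle set $W_{obs}\subset\mathbb R^3$ is closed, unknown and otherwise arbitrary. The *clearance* of $q$ is the distance from $\mathcal R(q)$ to $W_{obs}$. We are given $\varepsilon\in(0,r]$ and a finite roadmap with straight edges, start $v_s$ and goal $v_g$. We are promised that some path from $v_s$ to $v_g$ has clearance at least $\varepsilon$ throughout. Let $w^*$ be the length of the shortest such path.

As in the BTP, a motion stops at its first contact. The arm learns the exact stopping configuration, learns nothing else, and retraces its motion. Unlike in the BTP, the arm may leave the roadmap. Our policy stays within $\ell_1$-distance $\varepsilon/(4D)$ of it, so joint limits and self-collisions can be handled by building the roadmap with that margin.

### 3.2 Lock-free Arms

The *window* of a distal ball is the set of joints $I_j=\{a_j-3,\dots,a_j\}$. Let $X_j$ be the vector field whose components are the signed $3\times3$ minors of the corresponding $3\times4$ block of $J_j$. It involves only these four angles, and $J_jX_j=0$. Thus $X_j$ is a motion that keeps ball $j$ still. Write $\partial_i$ for the field that turns joint $i$.

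A *wall* for two vector fields on the four-torus is a piece of smooth hypersurface that is everywhere tangent to both. The ordered pair $(X,Y)$ is *separating* if it has no wall and

$$\Delta(X,Y)=\det\big(X,\;Y,\;[X,Y],\;[X,[X,Y]]\big)$$

is not identically zero.

**Definition.** The arm is *lock-free* if, for each distal ball $j$:

1. the zero set of $X_j$ has codimension at least two;
2. the pairs $(X_j,\partial_{a_j})$ and $(\partial_{a_j},X_j)$ are separating;
3. $(X_j,X_l)$ is separating for every other ball $l$ on the same link.

## 4 Belief Representation and Policy

The belief consists of the known free space $W_F$, a list of CHSs, and a list of *marks*. The set $W_F$ is the volume swept so far, excluding the instants of collision. A mark is a configuration at which the shoulder is to blame.

A configuration $q'$ is *excluded* if either

- some CHS has all of its points at distance less than $\varepsilon$ from $\mathcal R(q')$, or
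- some mark $q$ has $\sum_{i\le3}|q_i'-q_i|<\varepsilon/D$, with angles taken modulo $2\pi$.

Put $\rho=\varepsilon/(8dD)$. The parameter $C_0$ below is a constant chosen for the arm.

**Algorithm 1: Tapping.** Repeat the following round.

1. Find a shortest roadmap path $\gamma$ containing no excluded configuration, and parametrize it by length. Put $M=2+\#\text{edges}(\gamma)+\text{length}(\gamma)+D/\varepsilon$.
2. Draw $z$ uniformly from $[-\rho,\rho]^d$ and $\delta$ uniformly from $[M^{-C_0},2M^{-C_0}]$.
3. For each offset $y\in\{z,\ z\pm\delta e_1,\dots,z\pm\delta e_d\}$, move to $v_s+y$ and follow $\gamma+y$. On success, move to $v_g$ and stop. Otherwise record the stopping time $T(y)$ and return.
4. Put $q=\gamma(T(z))+z$ and store the CHS $\kappa=\mathcal R(q)\setminus W_F$.
5. If $T(z\pm\delta e_i)=T(z)$ for all $i\ge4$, store $q$ as a mark.

We take $C_0$ large enough that $\delta\le\rho$. Every offset then moves each ball by at most $\varepsilon/4$, so the short moves at $v_s$ and $v_g$ are free.

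## 5 Guarantees for Planning with Contact Feedback

### 5.1 Generic Arms

**Theorem 1.** *For every lock-free arm there is a $C_0$ such that, for every $\varepsilon$, roadmap and obstacle set satisfying the promise, Tapping reaches the goal almost surely. Its expected number of collisions is $O(N)$ and its expected travel is $O(N(w^*+\varepsilon/D))$, where*

$$N=\frac{d\,n\,D^3}{r^2\,\varepsilon}\quad\text{if no shoulder ball can touch }W_{obs},\qquad N=\frac{d\,n\,D^3}{r^2\,\varepsilon}+\frac{d^2D^3}{\varepsilon^3}\quad\text{in general.}$$

*The constants in $O(\cdot)$ are absolute.*

**Theorem 2.** *Fix $d$ and the assignment of balls to links. For Lebesgue-almost every placement of the joint axes and ball centers, the arm is lock-free.*

Since Theorem 1 holds in each world, it also bounds the expected cost under every prior supported on worlds that satisfy the promise.

The proof has three steps. First, the stopping times in a round usually determine the normal of the configuration-space obstacle. Second, for a lock-free arm this normal is usually compatible with only one point of the body. The CHS then has diameter at most $\varepsilon/2$. Third, contacts localized this well lie on a bounded number of two-dimensional sheets, and they are $\Omega(\sqrt{r\varepsilon})$ apart.

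### 5.2 Arms with Special Geometry

Many manufactured arms have intersecting or parallel axes, and Theorem 2 says nothing about them. For long chains of this kind, a weaker bound holds.

**Theorem 3.** *Let $m\ge2$. Suppose that consecutive axes are distinct, that no $m+1$ consecutive axes are all parallel or all concurrent, and that the first $4m+1$ links carry no balls. Then, for a suitable $C_0$, Tapping without step 5 reaches the goal after at most $dn\,(O(mD/\varepsilon))^{8m+8}$ collisions in expectation.*

### 5.3 Pitfalls for Every Strategy

The next bounds apply to all randomized policies that reach the goal, including those that move far from the roadmap. Each holds for all small $\varepsilon$, on some roadmap and some prior over worlds satisfying the promise. The constants depend on the arm.

**Theorem 4.**

*(a) Suppose that, at some configuration, a ball has a Jacobian of rank three and two antipodal points that belong to no other ball. Then $\Omega(1/\varepsilon)$ collisions are needed in expectation, even if each collision reports one touched obstacle point.*

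*(b) For each $d\ge4$ there is an arm with no shoulder balls, and with axes $2,\dots,d$ parallel, for which $\Omega(\varepsilon^{-(d-2)/2})$ collisions are needed in expectation.*

With a sensor that reports a touched point, $O(nD^3/(r^2\varepsilon))$ collisions suffice for every arm, by Lemma 8. For the arm in (b), that sensor therefore lowers the exponent from at least $(d-2)/2$ to $1$. For a lock-free arm with no shoulder balls that satisfies (a), the optimal rate is $\Theta(1/\varepsilon)$ with or without it.

## 6 Conclusions

For almost every arm made of balls, the number of collisions has an exponent that does not depend on the number of joints. Collision Hypothesis Sets achieve this with no prior and no contact localization sensor. Long runs of parallel axes can destroy the property.

Several limitations remain. We bound collisions and travel but not computation. We assume exact stopping positions, and the exponent $C_0$ in the probing step is not explicit. When the shoulder can touch obstacles, we do not close the gap between $\varepsilon^{-1}$ and $\varepsilon^{-3}$. Noisy contact detection and more general link shapes are natural next steps.

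## Bibliography

[1] B. Saund, S. Choudhury, S. Srinivasa, and D. Berenson. The blindfolded robot: A Bayesian approach to planning with contact feedback. In *ISRR*, 2019.

[2] B. Saund and D. Berenson. Motion planning for manipulators in unknown environments with contact sensing uncertainty. In *ISER*, 2018.

[3] A. Stentz. Optimal and efficient path planning for partially known environments. In *Intelligent Unmanned Ground Vehicles*, 1997.

[4] Z. W. Lim, D. Hsu, and W. S. Lee. Shortest path under uncertainty: Exploration versus exploitation. In *UAI*, 2017.

[5] M. S. Saleem et al. A contact-driven framework for manipulating in the blind. arXiv:2510.20177, 2025.

[6] V. Lumelsky and A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica*, 1987.

[7] J. Brown Kramer and L. Sabalka. Multidimensional online robot motion. arXiv:0903.4696, 2009.

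[8] S. Tubul, A. Tamar, K. Solovey, and O. Salzman. From configuration-space clearance to feature-space margin: Sample complexity in learning-based collision detection. arXiv:2502.04170, 2025.

[9] B. Eberman and J. K. Salisbury. Determination of manipulator contact information from joint torque measurements. In *Experimental Robotics I*, 1990.

[10] T. Pang, J. Umenberger, and R. Tedrake. Identifying external contacts from joint torque measurements on serial robotic arms and its limitations. In *ICRA*, 2021.

[11] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

[12] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

[13] G. Alberti, A. Massaccesi, and A. Merlo. Tangency sets of non-involutive distributions and unrectifiability in Carnot–Carathéodory spaces. arXiv:2503.01373, 2025.

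[14] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[15] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 1988.

# Appendix

Besides basic dimension theory of algebraic and semialgebraic sets, we use two standard results.

- A compact semialgebraic set of dimension $k$ is covered by $O(\theta^{-k})$ balls of radius $\theta\le1$ [14].
- A real-analytic function $F$ on a compact manifold satisfies $|F|\ge c\,\mathrm{dist}(\cdot,F^{-1}(0))^C$ for some $c,C>0$. This is Łojasiewicz's inequality [15].

## A Analysis of Tapping

### A.1 A Random Contact Is Rarely Ambiguous

Fix a round and its path $\gamma$. Throughout this appendix, $c$ and $C$ denote positive constants that depend only on the arm, and not on $C_0$.

Let $\tau(y)$ be the first time a distal ball touches $W_{obs}$ along $\gamma+y$, ignoring the shoulder. Let $\tau_0(y)$ be the corresponding time for the shoulder alone. Either may be infinite, and $T=\min(\tau,\tau_0)$. Note that $\tau_0$ depends only on $y_1,y_2,y_3$.

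When $\tau$ is finite, put $q=\gamma(\tau)+y$. Select measurably a distal ball $j$ and a touched point $p=c_j(q)-r_ju\in W_{obs}$, where $|u|=1$. Let $v$ be the incoming direction of $\gamma$, and put

$$g=J_j(q)^{\mathsf T}u .$$

This is the gradient of $|c_j(\cdot)-p|$ at $q$. We treat one $j$ at a time. Quantities attached to the contact are evaluated at $y=z$, and are set to $1$ when $\tau=\infty$ or another ball is selected.

Call a random quantity $\zeta$ *tame* if

$$\Pr[|\zeta|\le\theta]\le M^C\theta^c\qquad(0<\theta<1),$$

uniformly over worlds, paths and $\varepsilon$. A finite family is tame if its largest modulus is tame. Products of tame quantities are tame. Moreover, $\zeta$ is tame whenever there are tame $\zeta_1,\dots,\zeta_k$ with

$$\Pr[|\zeta|\le\theta]\le\sum_i\Pr[|\zeta_i|\le\beta]+(M/\beta)^C\theta\qquad(0<\theta\le\beta<1).\tag{1}$$

To see this, take $\beta$ to be a small power of $\theta$.

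**Lemma 1.** *A finite family of trigonometric polynomials in $q$ is tame if its common zero set $Z$ has codimension at least two.*

*Proof.* Cover $Z$ by $C\theta^{2-d}$ balls of radius $\theta$. The path $\gamma+z$ meets a given ball of radius $2\theta$ with probability at most $M^C\theta^{d-1}$. So $\mathrm{dist}(q,Z)$ is tame. Apply Łojasiewicz's inequality to the sum of squares of the family. ∎

In particular, $\lambda_l=|X_l(q)|$ is tame for each distal $l$. It is the product of the singular values of the window block of $J_l$, so

$$|(J_l^{\mathsf T}u')_{I_l}|\ge c\lambda_l|u'|\qquad(u'\in\mathbb R^3).\tag{2}$$

**Lemma 2.** *The contacts of ball $j$ with $\lambda_j\ge\beta$ are covered by $(M/\beta)^C$ patches of the following form.*

*There are coordinates $(x,\psi)$, where $x$ is $c_j$ up to a rigid motion and $\psi$ consists of $d-3$ joint angles. The coordinate change and its inverse have $C^2$ norm at most $(M/\beta)^C$. The patch is a graph $x_3=\phi(x_1,x_2)$ over a cube in $(x_1,x_2,\psi)$. The function $\phi$ is $C$-Lipschitz, and $\phi+C(x_1^2+x_2^2)$ is convex. At a contact where $\phi$ is differentiable, $u$ is the upper unit normal of its graph in $\mathbb R^3$.*

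*Proof.* Split the contact pairs $(c_j,u)$ into $C$ classes in which $c_j$ varies by at most $r_j/100$ and $u$ by at most $1/100$. Move one pair of a class to $(0,e_3)$.

Over $|x_1|,|x_2|\le r_j/10$, let $\phi$ be the supremum of the upper hemispheres of radius $r_j$ about the touched points of this class. These hemispheres have uniformly bounded $C^2$ norm, which gives the bounds on $\phi$. Each contact center lies on its own hemisphere. It lies below no other, because its distance from $W_{obs}$ is $r_j$. So it lies on the graph, and its own hemisphere supports the graph there.

Finally, some $3\times3$ minor of $J_j$ has modulus at least $c\beta$. The inverse function theorem gives the coordinates on neighborhoods of radius $(\beta/M)^C$. ∎

Let $A$ be a Borel subset of a patch, whose unit normal is $\nu$. For a straight piece of $\gamma$ with length $L$ and direction $v$, the area formula applied to $(q,t)\mapsto q-\gamma(t)$ gives

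$$\Pr[\text{the shifted piece meets }A]\le(2\rho)^{-d}L\int_A|\nu\cdot v|\,d\mathcal H^{d-1}.\tag{3}$$

Null subsets of a patch are thus met with probability zero, and we may assume $\nu=g/|g|$.

**Lemma 3.** *The quantity $g\cdot v$ is tame. So is the distance from $\tau$ to the nearest time at which $\gamma$ passes a vertex.*

*Proof.* Restrict to $\lambda_j\ge\beta$. By (2), $|g\cdot v|\le\theta$ implies $|\nu\cdot v|\le C\theta/\beta$. For the second claim, the times within $\theta$ of a vertex have total length at most $2M\theta$. In both cases, sum (3) over patches and pieces and use (1). ∎

**Lemma 4.** *A tame family remains tame under either of these replacements. The functions and fields are smooth and fixed by the arm.*

*(a) Replace $XF$ by $F$, where $F=F(q,u)$, the field $X$ differentiates in $q$, and $J_jX=0$.*

*(b) Replace $YF$ by the two quantities $F$ and $g\cdot Y$, where $F=F(q)$.*

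*Proof.* Let $G$ be a Lipschitz function on an interval, and suppose $G'$ has total variation at most $V$. Then

$$\big|\{|G|\le\theta,\ |G'|\ge b\}\big|\le(2V/b+1)\,4\theta/b.\tag{4}$$

Indeed, cut the interval into at most $2V/b+1$ open pieces on which $G'$ varies by at most $b/2$. On each piece meeting the set, $G$ is monotone with slope at least $b/2$ in modulus.

By (1) and (3), it suffices to prove the following on each patch. The set where the new quantities are at most $\theta$ and the old one is at least $\beta$, in modulus, has area at most $(M/\beta)^C\theta$. Let $G$ be the restriction of $F$ to the patch.

In (a), $X$ has only $\psi$-components, and $u$ does not depend on $\psi$. So some $\psi$-derivative of $G$ has modulus at least $c\beta$, and $G$ is smooth along $\psi$-lines.

In (b), we may assume $\theta\le c\beta^2$, since otherwise the claim is trivial. The normal component of $Y$ is then at most $C\theta/\beta$. So some partial derivative of $G$ has modulus at least $(\beta/M)^C$. Along its own coordinate line, each partial derivative has variation at most $(M/\beta)^C$, because $\phi$ is convex up to a quadratic.

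In both cases, (4) and Fubini's theorem finish the proof. ∎

**Lemma 5.** *For a lock-free arm, $g_{a_j}$ is tame. So is $g\cdot X_l$ for each ball $l\ne j$ with $a_j\le a_l\le a_j+3$.*

*Proof.* Let $(X,Y)$ be a separating pair on a window $I$, with $J_jX=0$ and $|g_I|$ tame. We show that $g\cdot Y$ is tame.

Let $Z$ be the common zero set of $\Delta=\Delta(X,Y)$ and all its iterated derivatives along $X$ and $Y$. It is a proper algebraic subset of the torus. By analyticity it is invariant under both flows. If it had codimension one, a smooth piece of it would be a wall. So its codimension is at least two.

The ring of trigonometric polynomials is Noetherian, so finitely many of the derivatives define $Z$. They form a tame family by Lemma 1. Removing the derivatives one at a time with Lemma 4 shows that $\{\Delta,\ g\cdot Y\}$ is tame.

Put $F_k=g\cdot\mathrm{ad}_X^kY$, where $\mathrm{ad}_XY=[X,Y]$. Since $g\cdot X=0$, Cramer's rule gives

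$$|\Delta|\,|g_I|\le C\max(|F_0|,|F_1|,|F_2|).$$

Hence $\{F_0,F_1,F_2\}$ is tame. Since $Xc_j=0$, we have $XF_k=F_{k+1}$. Two uses of Lemma 4(a) show that $F_0=g\cdot Y$ is tame.

Apply this first to $(X_j,\partial_{a_j})$, and to $(X_j,X_l)$ when $a_l=a_j$. In both cases $|g_I|$ is tame by (2). Then apply it to $(\partial_{a_l},X_l)$ when $a_j<a_l\le a_j+3$. This window contains joint $a_j$, and $g_{a_j}$ is already known to be tame. ∎

### A.2 Taps Shrink the Collision Hypothesis Set

Call an offset *$\beta$-regular* if $\tau$ is infinite there, or if both quantities of Lemma 3 have modulus at least $\beta$. At a regular offset with finite $\tau$, put $s=-g/(g\cdot v)$.

Apply the implicit function theorem to $|c_j(\gamma(t)+y+w)-p|=r_j$. For some $K=(M/\beta)^C$, we get $|s|\le K$ and

$$\tau(y+w)\le\tau(y)+s(y)\cdot w+K|w|^2\qquad(|w|\le1/K).\tag{5}$$

It follows that $\tau-\tau_0$ is tame. Indeed, put $a=a_j$. Then $s_a$ is tame by Lemma 5, and $\tau_0$ is constant on each line in direction $e_a$. On such a line, consider the regular offsets with $|\tau-\tau_0|\le\theta$, with $|s_a|\ge\beta$, and with a given sign of $s_a$. By (5), any two that are within $\beta/(2K)$ of each other are within $4\theta/\beta$. So they occupy length at most $(M/\beta)^C\theta$, and (1) applies.

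Call a round *stable* if $\tau$ is infinite at all $2d+1$ offsets, or if it is finite at all of them and the following hold.

- All the distal contacts occur on the same edge.
- At $z$, the quantities $\lambda_l$, $\tau-\tau_0$ and those of Lemmas 3 and 5 have modulus at least $\beta$.
- For every $i$,

$$|\tau(z\pm\delta e_i)-\tau(z)\mp\delta s_i(z)|\le2\delta^{3/2}.\tag{6}$$

**Lemma 6.** *For a suitable $\beta=M^{-C}$ and all large $C_0$, a round is stable with probability at least $1-1/(200d)$.*

*Proof.* Fix $\delta$. The law of each offset is within total variation $\delta/\rho$ of the law of $z$. By tameness, we can choose $\beta=M^{-C}$ so that, except with probability $1/(400d)$, all offsets are regular and the second condition holds.

By (5), finiteness of $\tau$ passes between $z$ and each tap. Their times differ by at most $2K\delta<\beta$, which gives the first condition.

Let $y$ and $y'=y+te_i$, with $t>0$, be regular offsets with finite $\tau$. If $t\le1/K$, adding the two instances of (5) gives $s_i(y')-s_i(y)\le2Kt$. For larger $t$, the difference is at most $2K\le2K^2t$. So $s_i(y)-2K^2y_i$ is nonincreasing on these offsets along each line, and its range has length at most $3K^2$.

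Extend this function monotonically to the line. Its expected decrease over a step $\delta$ is at most $3K^2\delta/(2\rho)$. By Markov's inequality, except with probability $M^C\sqrt\delta$,

$$|s_i(z\pm\delta e_i)-s_i(z)|\le\sqrt\delta+2K^2\delta\qquad\text{for all }i.$$

Now (5) at $z$ gives the upper half of (6), and (5) at the tap gives the lower half. ∎

Call a round *sharp* if $\kappa$ lies within $\varepsilon/4$ of an obstacle point touched at its stopping configuration $q$.

**Lemma 7.** *For large $C_0$, a stable round is sharp if $\tau<\tau_0$ at all its offsets.*

*Proof.* By (6) and $|s_{a_j}|\ge c\beta$, one of the taps $z\pm\delta e_{a_j}$ passes time $\tau(z)$ freely. At that time its shoulder is in the same position as at $q$. So $\kappa$ contains no point of a shoulder ball.

At any stopping configuration, the interiors of the balls lie in $W_F$. Hence each $p'\in\kappa$ has the form $c_l(q)-r_lu'$, with $l$ distal and $|u'|=1$. The function $G=|c_l(\cdot)-p'|-r_l$ vanishes at $q$ and has gradient $g'=J_l^{\mathsf T}u'$ there. It is positive just before $q$, and nonnegative at the stopping configurations of the taps. By (6), those configurations are

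$$q\pm\delta(e_i+s_iv)+O(\delta^{3/2}).$$

Taylor expansion with both signs gives $|g_i'+s_i\,g'\cdot v|\le M^C\sqrt\delta$. Thus

$$|g'-\mu g|\le M^C\sqrt\delta,\qquad\text{where }\mu=\frac{g'\cdot v}{g\cdot v}\ge0.\tag{7}$$

By (2), $|g'|\ge c\beta$, so $\mu\ge c\beta$ for large $C_0$.

Suppose $l\neq j$. There are three cases.

- If $a_l<a_j$, then $g'_{a_j}=0$ while $|g_{a_j}|\ge\beta$.
- If $a_j\le a_l\le a_j+3$, then $g'\cdot X_l=0$ while $|g\cdot X_l|\ge\beta$.
- If $a_l>a_j+3$, then $g_{I_l}=0$ while $|g'_{I_l}|\ge c\beta$.

Each contradicts (7) for large $C_0$. So $l=j$.

Now (2) and (7) give $|u'-\mu u|\le M^C\sqrt\delta$. Since $u$ and $u'$ are unit vectors and $\mu\ge0$, we have $|u'-u|\le2|u'-\mu u|$. Therefore $|p'-p|\le\varepsilon/4$ for large $C_0$. ∎

### A.3 Counting Collisions

**Lemma 8.** *There are at most $O(nD^3/(r^2\varepsilon))$ sharp rounds.*

*Proof.* Consider two sharp rounds in which the same ball $j$ touches the localized point. Let its center and that point be $x,p$ in the earlier round and $x',p'$ in the later one.

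The later path contains no excluded configuration, so it keeps the arm at least $3\varepsilon/4$ from $p$. The offset costs at most a further $\varepsilon/4$. Hence

$$|x'-p|\ge r_j+\varepsilon/2,\qquad |x-p'|\ge r_j,\qquad |x-p|=|x'-p'|=r_j.$$

Expanding the squares gives $2(x-x')\cdot(p-p')\ge r_j\varepsilon$. The midpoints $b=(x+p)/2$ and $b'=(x'+p')/2$ therefore satisfy

$$|b-b'|^2\ge(x-x')\cdot(p-p')\ge r_j\varepsilon/2 .$$

Also, $b'$ is at least $r_j/2$ from both $x$ and $p$. With $u=(x-p)/r_j$, this says that

$$|u\cdot(b'-b)|\le|b'-b|^2/r_j.$$

Split these rounds into $O((D/r_j)^3)$ classes in which $b$ varies by at most $r_j/4$ and $u$ is within $1/4$ of a fixed unit vector $u_0$. Within a class, $|u_0\cdot(b'-b)|\le|b'-b|/2$. The projections of the midpoints to $u_0^\perp$ are then $\Omega(\sqrt{r_j\varepsilon})$ apart, in a disc of radius $r_j/4$. So each class has $O(r_j/\varepsilon)$ members. Sum over classes and balls. ∎

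The proof applies to any arm. If a sensor reports a touched point $p$, planning with $\kappa=\{p\}$ and no taps makes every collision sharp.

**Proof of Theorem 1.** We first show that the promised path is almost surely never excluded. Each CHS contains an obstacle point, so it excludes only configurations of clearance below $\varepsilon$. The same is true of a mark at which the shoulder touches an obstacle.

Suppose instead that $\tau(z)<\tau_0(z)$. Almost surely $z$ is regular for some $\beta>0$ and $s_{a_j}\ne0$. By (5), on the line $z+\mathbb Re_{a_j}$ we have $\tau<\tau(z)$ immediately to one side of $z$. So $z$ is not a density point of its level set on that line.

A line has only countably many level sets of positive length, and almost all their points are density points. Thus the level set through $z$ almost surely has length zero. Since $\delta$ has a density, step 5 almost surely stores no mark.

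It follows that $\gamma$ always exists and has length at most $w^*$. Distinct marks are at least $3\varepsilon/(4D)$ apart in the $\ell_1$-distance on the first three angles. So there are $O((D/\varepsilon)^3)$ marks.

Given the past, let $\pi$ be the probability that $\tau_0(z)$ is finite and at most $\tau(z)$.

- Suppose $\pi\le1/(100d)$. The shoulder stops some offset with probability at most $3d(\pi+\delta/\rho)$. By Lemmas 6 and 7, the round succeeds or is sharp with probability at least $1/2$.
- Suppose $\pi>1/(100d)$. With probability at least $1/(200d)$, the round is stable and the shoulder stops the offset $z$. Then either $\tau$ is infinite at all offsets, or $\tau(z)\ge\tau_0(z)+\beta$. In both cases, each tap along a joint $i\ge4$ stops exactly at $\tau_0(z)$. So the round succeeds or stores a mark.

The expected number of rounds is therefore

$$O\big(nD^3/(r^2\varepsilon)\big)+O\big(d\,(D/\varepsilon)^3\big).$$

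The second term is absent if the shoulder cannot touch $W_{obs}$. A round makes at most $2d+1$ attempts, each with travel $O(w^*+\varepsilon/D)$. ∎

**Proof of Theorem 3.** Any $2m+1$ consecutive joints move any point of their last link through a three-dimensional set. To see this, apply their rotation groups from last to first.

At most $m$ axes pass through the point before one, say axis $i$, sweeps a circle. Axis $i-1$ is different, so it sweeps a set whose Zariski closure is an irreducible surface. If axis $i-2$ does not raise the dimension, this surface has two axes of revolution, and so is a sphere or a plane. Axis $i$ and all its axes of revolution are then concurrent or parallel. So the dimension reaches three by axis $i-m$ at the latest.

Now let $I_j$ be the last $k=4m+2$ joints that move ball $j$. Let $\lambda_j$ be the norm of the vector of $3\times3$ minors of this block. The later half of the window has rank three outside a proper algebraic set of its own angles. For every value of those angles, the earlier half has rank three outside a proper algebraic set of its own. Hence $\{\lambda_j=0\}$ has codimension at least two.

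Lemmas 1–3 and inequality (2) hold with these windows. So does Lemma 6, once $\tau-\tau_0$ and the quantities of Lemma 5 are dropped from the definition of stability. There is no shoulder, so (7) also holds, with $\mu\ge c\beta$. If $|a_l-a_j|\ge k$, one of $g,g'$ vanishes on the window of the other, contradicting (2) and (7).

Thus, with probability at least $1/2$, a round succeeds or leaves $\kappa$ on the links within $k-1$ of link $a_j$. The centers on these links are determined by the pose of link $a_j$ and at most $2k-2$ angles. Two such rounds with the same $j$ differ by more than $\varepsilon/2$ in one of these centers, since otherwise the later path would contain an excluded configuration. A grid on the $2k+4=8m+8$ parameters bounds the number of such rounds by $n\,(O(mD/\varepsilon))^{8m+8}$. ∎

## B Almost Every Arm Is Lock-free

**Proof of Theorem 2.** Each condition involves one window and at most two centers. Let $\mathcal A$ be the connected manifold of four oriented lines $\ell=(\ell_1,\dots,\ell_4)$ and two points $c,c'$. Turning the joints defines an action of the four-torus on $\mathcal A$, and an arm is an orbit.

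Let $X$ and $Y$ be the fields of $c$ and $c'$, and let $J$ be the Jacobian of $c$. Axis $i$ has twist $\xi_i=(\omega_i,v_i)$, which gives a point $x$ the velocity $v_i+\omega_i\times x$. We use two dimension counts.

- A semialgebraic subset of $\mathcal A$ of codimension $k$ meets almost every orbit in codimension at least $k$. This follows by counting the fiber dimensions of its preimage in $\mathbb T^4\times\mathcal A$.
- Twists of lines lie on the quadric $\omega\cdot v=0$, which contains no four-dimensional subspace. So, for $k=1,2$, requiring a line's twist to lie in a given subspace of codimension at least $k$ has codimension at least $k$.

**Step 1: zeros of $X$.** If $X=0$, the four velocities of $c$ lie in a plane. The plane has two parameters and imposes one condition on each line. So the codimension is at least two.

**Step 2: the pair $(\partial_4,X)$.** Suppose that

$$\text{a covector }\nu\ne0\text{ with }\nu_4=0\text{ annihilates }X(q+te_4)\text{ for all }t.\tag{8}$$

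We show that this has codimension at least two. We may assume that $c\notin\ell_4$ and that the four twists are independent, since each exception has codimension at least two.

Choose coordinates in which $c$ moves on the circle $\varrho(\cos t,\sin t,0)$ as joint 4 turns. A twist $(\omega,v)$ has radial and axial velocities on this circle

$$R=v_x\cos t+v_y\sin t,\qquad Z=v_z+\varrho(\omega_x\sin t-\omega_y\cos t).$$

The kernel of $\nu$ contains a two-dimensional space of motions of joints 1–3. For a basis of this space, (8) says that $R_1Z_2=R_2Z_1$.

If $R_1,R_2$ are dependent, arrange that $R_2=0$. Independence of the twists gives $Z_2\ne0$, so $R_1=0$. The vectors $(v_x,v_y)$ of $\xi_1,\xi_2,\xi_3$ then lie on one line through the origin. This gives one parameter and three conditions, so the codimension is at least two.

Otherwise, arrange that $R_1=\cos t$ and $R_2=\sin t$. Then $Z_1$ vanishes at $\pm\pi/2$, so $Z_1=\lambda R_1$ and $Z_2=\lambda R_2$ for a constant $\lambda$. The map $\xi\mapsto Z-\lambda R$ is onto a three-dimensional space, and it sends $\xi_1,\xi_2,\xi_3$ into one line. This gives three parameters and six conditions.

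So, for almost every arm, (8) holds only in codimension two. A wall for $(\partial_4,X)$ would satisfy (8) at each of its points. If $\Delta(\partial_4,X)$ vanished identically, the first three components of $X(q+te_4)$ would have zero Wronskian, and (8) would hold everywhere. Hence $(\partial_4,X)$ is separating, and $(X,\partial_4)$ has no wall.

**Step 3: one explicit arm.** Put $c=0$ and $c'=s$, and take

$$\xi_1=(e_x,e_z),\quad\xi_2=(e_z,0),\quad\xi_3=(e_y,e_x+e_z),\quad\xi_4=(e_x,e_y+e_z).$$

Turning joint 2 applies the rotation $R_t$ about $e_z$ to $\xi_3,\xi_4$ and $s$. Along this motion $\det(v_1,v_3,v_4)=1$, so $X=\pm\partial_2$.

For any field $U$ we have $J\,\mathrm{ad}_X^kU=X^k(JU)$, and here $\ker J=\mathbb RX$. So $\Delta(X,U)$ is nonzero somewhere if the curve $JU$ spans $\mathbb R^3$. The curve $J\partial_4=R_t(e_y+e_z)$ does. By analyticity, $\Delta(X,\partial_4)\not\equiv0$ for almost every arm.

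For every arm, $V=JY$ has degree at most two in $s=c'-c$, because the vectors $\omega_i\times s$ are coplanar. We homogenize it in degree two with a variable $s_0$.

In the example, put $\alpha_i=s\cdot v_i$ and $m_i=s_0v_{i,z}+e_z\cdot(\omega_i\times s)$. Expanding the minors that define $Y$ gives

$$V=\pm\det\begin{pmatrix}v_1&v_3&v_4\\ \alpha_1&\alpha_3&\alpha_4\\ m_1&m_3&m_4\end{pmatrix}.$$

Along the motion, in terms of the initial $s$,

$$(\alpha_1,\alpha_3,\alpha_4)=(s_z,\ s_x+s_z,\ s_y+s_z),$$
$$(m_1,m_3,m_4)=(s_0+s_x\sin t+s_y\cos t,\ s_0-s_x,\ s_0+s_y).$$

Therefore $\pm V(t)=R_t\big(A+(s_x\sin t+s_y\cos t)B\big)$, where

$$A=\big(s_y(s_0-s_z),\ -s_x(s_0+s_z),\ 2s_xs_y\big),\qquad B=\big(s_y+s_z,\ -s_x-s_z,\ s_y-s_x\big).$$

Write $A_\pm=A_x\pm iA_y$, and similarly for $B$ and $V$. Put $h_\pm=(s_y\mp is_x)/2$. Up to sign, the Fourier coefficients of $V_+,V_z,V_-$ at frequencies $2,1,0,-1,-2$ are

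$$\begin{pmatrix}h_+B_+&A_+&h_-B_+&0&0\\0&h_+B_z&A_z&h_-B_z&0\\0&0&h_+B_-&A_-&h_-B_-\end{pmatrix}.$$

The minors on columns $(1,3,5)$, $(1,2,4)$ and $(2,4,5)$ are

$$h_+h_-B_+B_-A_z,\qquad h_+^2B_+B_zA_-,\qquad h_-^2B_-B_zA_+ .$$

The quadrics $A_\pm$ have rank four and so are irreducible. The first minor is a product of linear forms. The only linear factor common to the other two is $B_z$, which does not divide the first. So the minors have no common factor over $\mathbb C$.

In particular, $V(t)$ spans $\mathbb R^3$ for some real $s$. Hence $\Delta(X,Y)\not\equiv0$ for almost every arm.

**Step 4: no wall for $(X,Y)$.** Put $V_k=X^kV$. At a point of a wall, the conormal annihilates $X$ and every $\mathrm{ad}_X^kY$. If $X\ne0$, the conormal is $J^{\mathsf T}u$ for some $u\neq0$, and $u$ is orthogonal to every $V_k$. If $X=0$, all the $V_k$ lie in the image of $J$, which has dimension at most two. Either way, the $3\times3$ minors of $(V_0,\dots,V_4)$ vanish on the wall.

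The coefficients of $X$ do not involve $c'$, and $X$ moves $c'$ by an affine field. So each $V_k$ has degree at most two in $s$, and the minors homogenize to sextic forms in $(s_0,s)$.

In the example, the $V_k$ are related to the Fourier coefficients by an invertible constant matrix. So these sextics have no common factor there. Having a common factor is a Zariski-closed condition on their coefficients. Hence there is a polynomial $P(\ell,c)$, not identically zero, such that the minors vanish on at most a curve of points $c'$ whenever $P(\ell,c)\ne0$.

The same argument applies with $c$ and $c'$ exchanged. So, outside a fixed set of codimension two in $\mathcal A$, every point of a wall satisfies $P(\ell,c)=P(\ell,c')=0$. Outside a further set of codimension two, these two equations force $P(\ell,\cdot)\equiv0$.

For almost every arm, the last condition defines a proper algebraic subset of the torus. This subset is invariant under joint 4, which moves none of the four lines. An open piece of the wall coincides with a smooth piece of it, and so is tangent to $\partial_4$ as well as to $X$. This contradicts Step 2. ∎

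## C Lower Bounds

**Proof of Theorem 4.** Both parts use a set $S$ of balls, a configuration $q^*$, and a plane containing their centers at $q^*$. Write $c_j=(x_j,h_j)$, where $x_j$ is the position along the plane and $h_j$ is the height above it. One ball of $S$ is called ball 1.

In (a), $S$ is the given ball, and the plane is perpendicular to its antipodal pair. Put $k=2$, and parametrize configurations by $(\theta,h)=(x_1,h_1)$ using a local inverse of $c_1$.

In (b), joint 1 turns a plane about a line contained in it. The other axes are perpendicular to that plane, and the links have unit length. Each of links $4,\dots,d$ carries a ball of radius $1/4$, centered at its midpoint in the plane. Let $S$ be all these balls, with ball 1 on link 4.

At $q^*$ the chain is slightly bent and points away from the first axis. Fix $q_2$ and put $k=d-2$. Use the local coordinates $\theta=(x_1,q_5,\dots,q_d)$ and $h=h_1$. Near their positions at $q^*$, all centers have height zero as soon as one does, since they lie in a common plane through the first axis.

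In both cases, near $q^*$:

- $h_j/h\in[1/K,K]$ for a constant $K$;
- at $h=0$, the map $\theta\mapsto(x_j)_{j\in S}$ is bi-Lipschitz;
- the top and bottom points of each ball in $S$ are at positive distance from all other balls.

**A world with no solution.** Choose small fixed discs $U_j$ about $x_j(q^*)$. Choose a cube $Q$ of parameters $\theta$ that keeps every $x_j$ well inside $U_j$. For each $j\in S$, the world $W_0$ contains

- a ceiling $U_j\times\{r_j\}$;
- a floor $U_j\times\{-r_j-(2K^2+2)\varepsilon\}$;
- a fence $\partial U_j\times\{-r_j\}$.

It also contains a fence $\Phi\times\{-r_1\}$. Here $\Phi$ bounds a comb-shaped polygon that fills a fixed square in the $x_1$-face of $Q$. The comb's teeth and gaps have width $B\sqrt\varepsilon$, for a large constant $B$.

The start and goal have $h=-2K\varepsilon$. The start has $x_1$ inside the comb, and the goal has $x_1$ outside it.

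A center at height at most zero cannot pass over a fence. So, in $W_0$, each center stays in the box $U_j\times[-(2K^2+2)\varepsilon,0]$, and $x_1$ stays inside the comb. The goal is unreachable.

**Keys.** Consider the $\theta\in Q$ for which $x_1$ lies on the side of a tooth, away from its ends. Let the *keys* be a maximal $B''\sqrt\varepsilon$-separated subset of them. There are $N'=\Omega(\varepsilon^{-k/2})$ keys.

For a key $\theta$, obtain $W_\theta$ from $W_0$ by removing, from each ceiling, the open disc of radius $B'\sqrt\varepsilon$ about $x_j(\theta,0)$. The constants are chosen so that $1\ll B\ll B'\ll B''$.

In $W_\theta$, the arm can reach the goal as follows. It travels at $h=-2K\varepsilon$ along the middle of a tooth until it is beside the key, and it sets the remaining coordinates to those of the key. It then rises to $h=2K\varepsilon$, crosses the fence, and descends. Finally it leaves along the middle of a gap.

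All heights are $O(\varepsilon)$. So an obstacle point at horizontal distance a large multiple of $\sqrt\varepsilon$ from a center leaves clearance $2\varepsilon$. The remaining obstacle points are cleared vertically by at least $2\varepsilon$. A polygonal approximation of this path has clearance at least $\varepsilon$. Let the roadmap be the union of these paths, and let the prior be uniform on the worlds $W_\theta$.

**Each collision tests one key.** Fix the policy's random choices and run it in $W_0$. Say that a collision *uncovers* $\theta$ if the outcome would be different in $W_\theta$.

In (a), let the sensor report the lexicographically first touched point. The outcome differs only if that point has been removed. The holes of distinct keys are disjoint, so at most one key is uncovered.

In (b), the outcome differs only if every touched point has been removed. Some ball then touches its ceiling, so its height is zero. Hence all heights are zero, and every ball touches its ceiling. Each $x_j$ must therefore lie over its hole. By the separation of the keys, at most one key is uncovered.

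The run in $W_\theta$ agrees with the run in $W_0$ until $\theta$ is uncovered, and it cannot reach the goal before then. So the average number of collisions over the keys is at least

$$\frac{N'-1}{2}=\Omega(\varepsilon^{-k/2}).$$

Averaging over the policy's random choices proves both parts. ∎
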